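# Beyond the RKHS: How Neural Kernels Determine Their Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many activation functions, the RKHSs of the neural network Gaussian process kernel (NNGP) and of the neural tangent kernel (NTK) retain nothing but the degree of smoothness of the activation. We ask how much the kernels themselves retain. They depend only on the squared Hermite coefficients of the activation, which appears to leave infinitely many signs free. We prove that this freedom disappears under polynomial growth: the two-layer kernel determines the activation up to reflections and finitely many signs. No weaker growth bound suffices. We then characterize the kernels that come from tempered activations. Every Matérn kernel is the NTK of a two-layer network with a polynomially bounded activation, whereas the kernels of deep ReLU networks with absent or zero-initialized biases never are. From four layers on, any activation that reproduces them with one hidden layer has Gaussian-type growth.

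## 1 INTRODUCTION

Infinite-width limits replace a neural network by a kernel: the NNGP kernel at initialization, and the NTK during training (Daniely et al., 2016; Jacot et al., 2018). To judge what these limits can say about the choice of activation, one needs to know how much of the activation survives in them.

At the level of the reproducing kernel Hilbert space (RKHS), very little survives. Holzmüller and Schölpple (2025) consider continuous activations whose only non-smoothness is a jump of some derivative at zero. Apart from parity effects, they show that the RKHS on the sphere depends only on which derivative jumps first. ReLU and SELU give the same space, and so do deep and shallow networks.

At the level of the kernel, the known answer is that the absolute values of the Hermite coefficients survive and their signs do not. Thus every non-polynomial activation shares its two-layer kernel with uncountably many others. Moreover, every deep kernel is exactly the kernel of some two-layer network (Daniely et al., 2016; Simon et al., 2022). These constructions produce Hermite series whose growth is not controlled. Common activations, and all those treated by Holzmüller and Schölpple, are polynomially bounded. We show that both conclusions fail within this class.

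**Contribution.**

- Theorem 3 shows that a polynomially bounded activation is determined by its kernel, up to reflections and finitely many signs. The growth condition is sharp. Corollary 4 extends the result to deep networks.
- Theorem 6 gives a necessary and sufficient condition for a kernel to come from a tempered activation.
- Theorem 7 shows that deep ReLU kernels violate this condition. Matérn kernels, including those with the same RKHS, satisfy it (Proposition 8).

Sections 2 and 3 contain the setting and the results, and Section 4 sketches the proofs. Sections 5 and 6 discuss implications and earlier work. Complete proofs are in the appendices.

## 2 PRELIMINARIES

Let $X\sim\mathcal N(0,1)$ have density $\gamma$. Let $\mathrm{He}_n$ be the monic Hermite polynomials and $h_n=\mathrm{He}_n/\sqrt{n!}$. Activations are real elements of $L_2(\gamma)$, with Hermite coefficients $a_n(\varphi)=\mathbb E[\varphi(X)h_n(X)]$. The *dual activation* (Daniely et al., 2016) is

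$$\widehat\varphi(t)=\mathbb E[\varphi(U)\varphi(V)]=\sum_{n\ge0}a_n(\varphi)^2t^n,$$

where $U,V$ are jointly Gaussian, standardized, and have correlation $t$.

**Neural kernels.** We use the parametrization of Holzmüller and Schölpple (2025), with $L$ layers, weight scale $\sigma_w>0$, bias scale $\sigma_b\ge0$, and biases initialized with variance $\sigma_i^2$. On the sphere, the kernels are functions of the inner product $t$. Put $\alpha_l=\kappa_l^{\rm NNGP}(1)$ and $\varphi_l=\varphi(\sqrt{\alpha_l}\,\cdot)$. Then

$$\begin{aligned}
\kappa^{\rm NNGP}_1&=\sigma_b^2\sigma_i^2+\sigma_w^2t,\qquad \kappa^{\rm NTK}_1=\sigma_b^2+\sigma_w^2t,\\
\kappa^{\rm NNGP}_{l+1}&=\sigma_b^2\sigma_i^2+\sigma_w^2\,\widehat{\varphi_l}(\kappa_l^{\rm NNGP}/\alpha_l),\\
\kappa^{\rm NTK}_{l+1}&=\sigma_b^2(1-\sigma_i^2)+\kappa^{\rm NNGP}_{l+1}+\frac{\sigma_w^2}{\alpha_l}\,\widehat{\varphi_l}'(\kappa_l^{\rm NNGP}/\alpha_l)\,\kappa^{\rm NTK}_l .
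\end{aligned}\tag{1}$$

We take (1) as the definition, assuming $\widehat{\varphi_l}'(1)<\infty$ for the NTK.

For a two-layer network, call $\psi=\varphi_1$ the *effective activation*. With $\beta=\sigma_b^2\sigma_i^2/\alpha_1$, $\eta=\sigma_b^2(1-\sigma_i^2)/\alpha_1$ and $u=\beta+(1-\beta)t$,

$$\kappa_2^{\rm NNGP}=\sigma_b^2\sigma_i^2+\sigma_w^2\widehat\psi(u),\qquad
\kappa_2^{\rm NTK}=\sigma_b^2+\sigma_w^2\frac{d}{du}\big[(u+\eta)\widehat\psi(u)\big].\tag{2}$$

**Definition 1 (Tempered activations).** An activation is *tempered* if it is a tempered distribution, that is, if $\varphi=f^{(k)}$ in the distributional sense for some $k\ge0$ and some polynomially bounded measurable $f$.

The case $k=0$ covers all polynomially bounded activations. No smoothness is required.

**Definition 2 (Equivalent activations).** We write $\varphi\sim\psi$ if $\psi$ arises from one of the four functions $x\mapsto\pm\varphi(\pm x)$ by changing the signs of finitely many Hermite coefficients.

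## 3 THE ACTIVATIONS BEHIND NEURAL KERNELS

**Theorem 3 (Main result).**

(a) *Tempered activations satisfy $\widehat\varphi=\widehat\psi$ if and only if $\varphi\sim\psi$.*

(b) *Let $W:\mathbb R\to[1,\infty)$ satisfy $W(x)/|x|^k\to\infty$ as $|x|\to\infty$, for every $k$. Then there are uncountably many pairwise inequivalent activations with $|\varphi|\le W$ and the same dual activation.*

For deep networks, we use the standard normalization that makes every $\alpha_l$ equal to one.

**Corollary 4 (Networks).** *Let $\sigma_b^2\sigma_i^2+\sigma_w^2=1$, and let $\varphi,\psi$ be tempered with $\mathbb E\varphi(X)^2=\mathbb E\psi(X)^2=1$. Fix $L\ge2$.*

(a) *The two $L$-layer NNGP kernels agree if and only if $\varphi\sim\psi$.*

(b) *The same holds for the NTK if $L=2$, or if $\sigma_b\sigma_i=0$ and $\mathbb E\varphi(X)=\mathbb E\psi(X)=0$.*

**Example 5.** Changing finitely many signs adds a polynomial, so a growth bound limits which signs can change. The only bounded activations with the dual activation of $\tanh$ are $\pm\tanh$. Exactly eight activations of at most linear growth have the dual activation of the ReLU:

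$$\pm\Big(\frac{|x|}2-\frac1{\sqrt{2\pi}}\Big)\pm\frac x2\pm\frac1{\sqrt{2\pi}}.$$

We next determine which kernels have a tempered activation at all. Let $S=\{t\in\mathbb C:|\operatorname{Re}t|<1\}$.

**Theorem 6 (Realizable kernels).** *Let $\kappa(t)=\sum c_nt^n$ with $c_n\ge0$ and $\sum c_n<\infty$. Then $\kappa=\widehat\varphi$ for a tempered $\varphi$ if and only if both of the following hold.*

(i) *$\kappa$ extends holomorphically to $S$, with $|\kappa(t)|\le C(1+|t|)^N(1-|\operatorname{Re}t|)^{-N}$ for some $C,N$.*

(ii) *For $r=0$ and $r=1$, the function*

$$I_r(z)=\frac1{2\pi i}\int_{\operatorname{Re}t=1/2}\big(\kappa(t)+(-1)^r\kappa(-t)\big)\,t^{-z-1}\,dt$$

*vanishes identically, or has only zeros of even order, in some right half-plane.*

**Theorem 7 (Deep ReLU kernels are not shallow).** *Let $K$ be the NNGP kernel or the NTK of a ReLU network with $L\ge3$ layers.*

(a) *If $\sigma_b\sigma_i=0$, then $K$ is neither the NNGP kernel nor the NTK of a two-layer network with a tempered activation, for any hyperparameters of that network.*

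(b) *If $\sigma_b\sigma_i=0$ and $L\ge4$, then the effective activation of every two-layer network with kernel $K$ satisfies $\mathbb E|\psi(10X)|=\infty$. In particular, $\psi$ is not $O(e^{cx^2})$ for any $c<1/200$.*

(c) *If $\sigma_i=1$ and $\sigma_b$ is arbitrary, then $K$ is not the kernel of the same type of any two-layer network with $\sigma_i=1$ and a Lipschitz activation.*

**Proposition 8 (Matérn kernels are shallow).** *Every Matérn kernel, restricted to the sphere, is the NTK of a bias-free two-layer network with a continuous, polynomially bounded activation.*

**Remark 9 (The RKHS does not decide realizability).** The Laplace kernel is the Matérn kernel of order $1/2$, and it has the same RKHS as the deep ReLU NTK (Bietti and Bach, 2021; Chen and Xu, 2021). Yet these two kernels fall on opposite sides of Theorem 6.

## 4 PROOF SKETCH

In Fourier variables, $\sqrt{n!}\,a_n(\varphi)$ is, up to a fourth root of unity, the $n$-th moment of $e^{-\omega^2/2}$ times the Fourier transform of $\varphi$. Replacing $\omega^n$ by $\omega^z$ interpolates the even and the odd coefficients by two holomorphic functions $F_0,F_1$ on a half-plane.

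The kernel reveals $F_r^2$ at every second integer. For tempered $\varphi$, the function $F_r^2$ grows at most like $\Gamma(\operatorname{Re}z+1)$, up to a polynomial factor. This is just slow enough for those values to determine it. Hence $F_r$ is known up to one global sign, which gives Theorem 3. Conversely, a tempered activation exists exactly when the function interpolating $n!\,c_n$ has this growth and has a holomorphic square root. These are the two conditions of Theorem 6.

For Theorem 7, let $g=2\,\widehat{\rm ReLU}$, which has a branch point at $-1$. Deep kernels inherit branch points at the complex preimages of $-1$ under the iterates of $g$.

- The first preimage is near $-2+2i$, outside $S$. For $L=3$, it creates infinitely many simple zeros, which rules out a square root.
- The second preimage is near $4.5i$, inside $S$. For $L\ge4$, it rules out a holomorphic extension to $S$.

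## 5 IMPLICATIONS

**Deep and shallow networks.** Simon et al. (2022) conclude from their construction that additional layers do not enlarge the set of attainable kernels. By Theorem 7, they do enlarge it once activations must be polynomially bounded. Simon et al. also approximate a deep ReLU NTK numerically using a parametric family of Lipschitz activations. Part (c) shows that no Lipschitz family can make the match exact.

**Choosing signs.** When an activation is built from a target kernel, at most one equivalence class of sign sequences gives polynomial growth. If the even and odd Taylor coefficients each follow a power law, Lemma E.1 shows that the only candidate is the class of $(-1)^{\lfloor n/2\rfloor}$.

**Finite width.** Two bounded centered activations with the same dual activation satisfy $\psi(x)=\pm\varphi(\pm x)$. These signs can be absorbed into the symmetric random weights and biases. The two networks therefore have the same law at every finite width and depth.

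## 6 RELATED WORK

**Inverting the kernel map.** Daniely et al. (2016) introduced dual activations. The closest result to ours is Theorem 3.1 of Simon et al. (2022), which lists all $L_2(\gamma)$ activations with a given two-layer kernel, one for each sequence of signs. Liang and Tran-Bach (2020) compress deep kernels into a single activation. Haas et al. (2023, Appendix H) observe that the Gaussian kernel comes from an exponential for one sign sequence, and from a shifted sine for the signs $(-1)^{\lfloor n/2\rfloor}$. Theorem 3 shows that the sine is the only tempered solution up to equivalence. We know of no earlier uniqueness or non-existence theorem under a growth condition.

**Singularities of neural kernels.** Bietti and Bach (2021) and Holzmüller and Schölpple (2025) obtain the RKHS from expansions at $t=\pm1$. Chen and Xu (2021) continue deep ReLU kernels slightly beyond the unit disk and apply singularity analysis. Appendix E uses their method. Appendix D depends on singularities farther out.

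**Classical tools.** Lemma B.2 is a Mellin-transform version of Hardy's (1917) criterion for the Stieltjes moment problem. Recovering an analytic function from samples of its square is the idea behind sign retrieval for bandlimited functions (Thakur, 2011). The proof of Corollary 4 uses a standard convexity argument from iteration theory (see Kuczma et al., 1990). Lemma D.3 adapts the classical method for locating zeros of exponential sums (Langer, 1931).

## 7 CONCLUSION

Among polynomially bounded activations, a neural kernel retains almost the whole activation, even when its RKHS retains only a smoothness index. In the same class, depth produces kernels that one hidden layer cannot.

**Possible extensions.** Corollary 4 does not cover variances that change between layers, or deep NTKs with random biases or uncentered activations. For ReLU networks with random biases, we exclude only Lipschitz activations. All our results concern exact equality of kernels, and quantitative versions remain open.

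---

## A OVERVIEW AND NOTATION

Appendix B proves Theorem 3 and Corollary 4. Appendix C proves Theorem 6 and Proposition 8. Appendices D and E prove Theorem 7.

Throughout, $z=\rho+iy$, $r\in\{0,1\}$, and $n\equiv r$ means congruence modulo 2. The constants $C,N$ may change between occurrences. For $q\in\{1/2,1\}$, let $\mathcal M_q$ be the class of functions that are holomorphic on some half-plane $\rho\ge\rho_0\ge1$ and satisfy there

$$|M(z)|\le C|z|^N\,\Gamma(\rho+1)^q .$$

**Mellin inversion.** Let $M$ be holomorphic on $\rho\ge\rho_0$ and $O(|y|^{-2})$ in each vertical strip of finite width. Then $m(w)=\frac1{2\pi i}\int_{\operatorname{Re}z=\rho}M(z)w^{-z-1}dz$ does not depend on $\rho\ge\rho_0$, and

$$|m(w)|\le w^{-\rho-1}\int_{\mathbb R}|M(\rho+iy)|\,dy,\qquad \int_0^\infty m(w)w^z\,dw=M(z)\quad(\operatorname{Re}z>\rho_0).\tag{3}$$

**Gamma function.** For $\operatorname{Re}t>0$ we have $\Gamma(z+1)t^{-z-1}=\int_0^\infty w^ze^{-tw}dw$. Hence

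$$|\Gamma(z+1)t^{-z-1}|\le\Gamma(\rho+1)(\operatorname{Re}t)^{-\rho-1}.\tag{4}$$

Taking $t=e^{\pm i\vartheta}$ with $0\le\vartheta<\pi/2$ gives

$$|\Gamma(z+1)|\le\Gamma(\rho+1)\,e^{-\vartheta|y|}(\cos\vartheta)^{-\rho-1}.\tag{5}$$

We also use Stirling's bound $\Gamma(\rho+1)\le C\rho^{\rho+1/2}e^{-\rho}$ for $\rho\ge1$.

## B UNIQUENESS

**Lemma B.1 (Interpolation).** *For tempered $\varphi$ and each $r$, there is $F_r\in\mathcal M_{1/2}$ with*

$$F_r(n)=(-1)^{(n-r)/2}\sqrt{n!}\,a_n(\varphi)\quad\text{for all large }n\equiv r.$$

*Proof.* First let $\varphi$ be polynomially bounded, and define

$$e_z(x)=\frac1\pi\int_0^\infty\omega^ze^{-\omega^2/2}\cos(\omega x-r\pi/2)\,d\omega,\qquad F_r(z)=\int_{\mathbb R}\varphi(x)e_z(x)\,dx.$$

We have $\gamma(x)=\frac1\pi\int_0^\infty e^{-\omega^2/2}\cos(\omega x)\,d\omega$ and $\mathrm{He}_n\gamma=(-1)^n\gamma^{(n)}$. Therefore $e_n=(-1)^{(n-r)/2}\mathrm{He}_n\gamma$ for $n\equiv r$, which gives the required values.

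Choose $j$ such that $\varphi(x)(1+|x|)^{-j}$ is integrable. For $\rho\ge j+2$, integrating by parts $j$ times produces no boundary terms and yields

$$|e_z(x)|\le C(1+|x|)^{-j}|z|^j\int_0^\infty(\omega^{\rho-j}+\omega^{\rho+j})e^{-\omega^2/2}d\omega.$$

By the duplication formula, for $s\ge2$,

$$\int_0^\infty\omega^se^{-\omega^2/2}d\omega=2^{(s-1)/2}\,\Gamma\big(\tfrac{s+1}2\big)\le\Gamma(s+1)^{1/2}.$$

Thus $F_r$ is holomorphic and belongs to $\mathcal M_{1/2}$.

Now let $\varphi=f^{(k)}$. Testing against smooth cutoffs of $\mathrm{He}_n\gamma$ and removing the cutoff gives

$$\mathbb E[\varphi(X)\mathrm{He}_n(X)]=\mathbb E[f(X)\mathrm{He}_{n+k}(X)].\tag{6}$$

So, up to a fixed sign, we can use the function for $f$ and parity $r+k$, evaluated at $z+k$. ∎

**Lemma B.2 (Every second integer suffices).** *Let $M$ be holomorphic on $\rho\ge\rho_0\ge1$, with $|M(z)|\le C|z|^NA^\rho\,\Gamma(\rho+1)$ for some $A\ge1$. If $M(n)=0$ for all large $n\equiv r$, then $M=0$.*

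*Proof.* Let $m$ be the inverse Mellin transform of $M(z)z^{-N-2}$. By (3),

$$|m(w)|\le CA^\rho\,\Gamma(\rho+1)w^{-\rho-1}\quad\text{for all }\rho\ge\rho_0.$$

For large $w$, the choice $\rho=w/A$ gives $|m(w)|\le Ce^{-w/A}$. Fix a large $n_0\equiv r$. The choice $\rho=\rho_0$ shows that $w^{n_0}m(w)$ is integrable near zero. Hence

$$\xi\mapsto\int_0^\infty w^{n_0}m(w)\cos(\xi w)\,dw$$

is holomorphic for $|\operatorname{Im}\xi|<1/A$. By (3), its Taylor coefficients at zero are multiples of the numbers $M(n_0+2k)=0$. The cosine transform is injective, so $m=0$ and $M=0$. ∎

**Proof of Theorem 3.** (a) Equivalent activations have the same squared coefficients. Conversely, let $\widehat\varphi=\widehat\psi$, and let $F_r,\tilde F_r$ be given by Lemma B.1 for $\varphi,\psi$. Then $F_r^2-\tilde F_r^2\in\mathcal M_1$ vanishes at all large $n\equiv r$, hence identically by Lemma B.2.

One of the holomorphic factors $F_r\pm\tilde F_r$ must therefore vanish. So there are signs $\epsilon_0,\epsilon_1$ with $a_n(\psi)=\epsilon_ra_n(\varphi)$ for all large $n\equiv r$. The remaining coefficients agree in absolute value, and $\epsilon_0\varphi_{\rm even}+\epsilon_1\varphi_{\rm odd}$ is one of the functions $\pm\varphi(\pm x)$.

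(b) Put $b_n=2^{-n-1}/\max\{1,\sup|h_n|/W\}>0$. Every series $\sum\pm b_nh_n$ converges pointwise and in $L_2(\gamma)$, is bounded by $W$, and has dual activation $\sum b_n^2t^n$. There are uncountably many such series, while each equivalence class is countable. ∎

**Proof of Corollary 4.** Since all $\alpha_l=1$, the kernels depend only on the dual activation. By Theorem 3, it suffices to show that equal kernels force $g=h$, where $g=\beta+(1-\beta)\widehat\varphi$ and $h=\beta+(1-\beta)\widehat\psi$.

(a) Let $m=L-1$. By analyticity, $g^{\circ m}=h^{\circ m}=:G$ on $[0,1]$. If $G$ is constant, then $g=h=1$. Otherwise $g,h,G$ are strictly increasing and convex, and they have the same fixed points. Let $q$ be the smallest one.

Suppose $q=0$ and $g\ne h$. We may assume that the first nonzero Taylor coefficient of $g-h$ is positive. Then

$$g>h\quad\text{and}\quad g'>h'\quad\text{on some interval }(0,\varepsilon).\tag{7}$$

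This gives $g^{\circ m}>h^{\circ m}$ for small $t>0$, a contradiction.

Suppose $q>0$. Then $g(t),h(t)>t$ on $[0,q)$, and both maps have the left derivative $\lambda=G'(q-)^{1/m}\le1$ at $q$. As $t\uparrow q$, telescoping and the mean value theorem give

$$\frac{G(t)-t}{g(t)-t}\to1+\lambda+\dots+\lambda^{m-1},$$

and likewise for $h$. Hence $R(t)=(g(t)-t)/(h(t)-t)\to1$.

If $g(t_0)>h(t_0)$ for some $t_0<q$, put $t_n=G^{\circ n}(t_0)\uparrow q$. The map $G^{\circ n}$ is convex and commutes with $g$ and $h$, so

$$R(t_n)=\frac{G^{\circ n}(g(t_0))-G^{\circ n}(t_0)}{G^{\circ n}(h(t_0))-G^{\circ n}(t_0)}\ge R(t_0)>1.$$

This is a contradiction. By symmetry $g=h$ on $[0,q)$, and by analyticity everywhere.

(b) For $L=2$, (2) shows that $(u+\eta)(\widehat\varphi-\widehat\psi)(u)$ is constant, and it vanishes at $u=1$. In the other case, $g(0)=h(0)=0$. If $g\neq h$, we may assume (7). Induction in (1) then makes the NTK of $\varphi$ strictly larger for small $t>0$. ∎

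## C EXISTENCE

**Lemma C.1 (Continuation of dual activations).** *If $\varphi$ is tempered, then $\widehat\varphi$ satisfies condition (i). If $\mathbb E|\varphi(10X)|<\infty$, then $\widehat\varphi$ extends holomorphically to a convex domain containing $(-1,1)$ and the rectangle $|\operatorname{Re}t|\le0.7$, $|\operatorname{Im}t|\le5.2$.*

*Proof.* For $t\in(-1,1)$,

$$\widehat\varphi(t)=\frac1{2\pi\sqrt{1-t^2}}\iint\varphi(x)\varphi(x')\exp\Big(-\frac{(x+x')^2}{4(1+t)}-\frac{(x-x')^2}{4(1-t)}\Big)dx\,dx'.$$

For $t\in S$, the exponential has modulus at most $e^{-\delta(t)(x^2+x'^2)/2}$, where

$$\delta(t)=\min_\pm\operatorname{Re}\frac1{1\pm t}\ge\frac{1-|\operatorname{Re}t|}{(1+|t|)^2}.$$

This proves (i) for polynomially bounded $\varphi$. If $\varphi=f^{(k)}$, then (6) gives $\widehat\varphi=(\widehat f\,)^{(k)}$, and (i) follows from Cauchy's estimates.

If $\int|\varphi(x)|e^{-x^2/200}dx<\infty$, the integral is holomorphic on $\{\delta>1/100\}$, an intersection of two disks. On the rectangle, $\delta\ge0.3/(1.7^2+5.2^2)>1/100$. ∎

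**Lemma C.2 (Interpolating the kernel).** *Under (i), the function $M_r(z)=\Gamma(z+1)I_r(z)$ belongs to $\mathcal M_1$, and $M_r(n)=n!\,c_n$ for all large $n\equiv r$.*

*Proof.* For large $n$, deform the circle in Cauchy's formula for $c_n$ into the lines $\operatorname{Re}t=\pm1/2$. This gives $c_n=I_r(n)$.

For the bound, move the line of integration to $\operatorname{Re}t=1-1/\rho$, where $|\kappa(\pm t)|\le C\rho^N|t|^N$. Fix an integer $k\ge N+2$. The functional equation of $\Gamma$, together with (4) for $z-k$, gives

$$|\Gamma(z+1)t^{-z-1}|\le C|z|^k|t|^{-k}\,\Gamma(\rho+1)$$

on that line. Integration proves the claim. ∎

**Lemma C.3 (Constructing an activation).** *Let $F$ be holomorphic on $\rho\ge\rho_0\ge1$, real at all large $n\equiv r$, and $O(|y|^{-2})$ in vertical strips. Suppose that*

$$\int_{\mathbb R}|F(\rho+iy)|\,dy\le C\rho^{-1/2}\,\Gamma(\rho+1)^{1/2}.$$

*Then some continuous, polynomially bounded $f$ of parity $r$ satisfies $\mathbb E[f(X)\mathrm{He}_n(X)]=(-1)^{(n-r)/2}F(n)$ for all large $n\equiv r$.*

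*Proof.* Let $m$ be the inverse Mellin transform of $F$, and put $v(\omega)=m(\omega)e^{\omega^2/2}$. By (3) with $\rho=\omega^2$, we have $v(\omega)=O(\omega^{-3/2})$ at infinity. By (3) with $\rho=\rho_0$, we have $v(\omega)=O(\omega^{-\rho_0-1})$ at zero.

Let $T$ be the Taylor polynomial at zero of $\cos(\cdot-r\pi/2)$, of order $J>\rho_0$. Define

$$f(x)=\operatorname{Re}\int_0^\infty v(\omega)\big[\cos(\omega x-r\pi/2)-\mathbf 1_{\omega<1}T(\omega x)\big]d\omega.$$

The integral of the absolute value is at most $C(1+|x|)^{J+1}$, and $f$ is continuous of parity $r$. For $n>J$, the polynomial $T(\omega\,\cdot)$ is orthogonal to $\mathrm{He}_n$. For $n\equiv r$,

$$\mathbb E[\cos(\omega X-r\pi/2)\mathrm{He}_n(X)]=(-1)^{(n-r)/2}\omega^ne^{-\omega^2/2}.$$

Fubini's theorem and (3) finish the proof. ∎

**Proof of Theorem 6.** Let $\kappa=\widehat\varphi$ with $\varphi$ tempered. Lemma C.1 gives (i). Lemmas B.1, B.2 and C.2 give $M_r=F_r^2$, which implies (ii).

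Conversely, assume (i) and (ii). Then $M_r=F_r^2$ for some $F_r\in\mathcal M_{1/2}$. For large $n\equiv r$, the value $F_r(n)$ is real because $c_n\ge0$. For a large integer $k$, Lemma C.3 applies to $F_r(z)z^{-k}$ and gives functions $f_0,f_1$.

The operator $\mathcal D=-\partial_x^2+x\partial_x$ preserves tempered distributions and multiplies their pairing with $\mathrm{He}_n\gamma$ by $n$. Hence, for a suitable polynomial $P$, the tempered distribution $\Phi=\mathcal D^k(f_0+f_1)+P$ satisfies $\langle\Phi,h_n\gamma\rangle=\pm\sqrt{c_n}$ for every $n$.

Let $\varphi\in L_2(\gamma)$ have these Hermite coefficients. The tempered distributions $\Phi\sqrt\gamma$ and $\varphi\sqrt\gamma$ agree on the Hermite functions $h_n\sqrt\gamma$, whose span is dense in the Schwartz space. Thus $\varphi=\Phi$ is tempered, and $\widehat\varphi=\kappa$. ∎

**Proof of Proposition 8.** Let $K_\nu$ be the modified Bessel function. Up to a positive factor, the Matérn kernel of order $\nu>0$ is

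$$\kappa(t)=\int_0^\infty e^{-(1-t)w-c^2/(4w)}w^{-\nu-1}dw=2\Big(\frac{2\sqrt{1-t}}c\Big)^{\nu}K_\nu(c\sqrt{1-t})$$

for some $c>0$. Expanding $e^{tw}$ shows that $n!\,c_n=M(n)$, where

$$M(z)=\int_0^\infty w^{z-\nu-1}e^{-w-c^2/(4w)}dw=2(c/2)^{z-\nu}K_{z-\nu}(c).$$

We have $|M(z)|\le\Gamma(\rho-\nu)$ for $\rho>\nu$, so $M\in\mathcal M_1$. For $c>0$, all zeros of $\mu\mapsto K_\mu(c)$ are purely imaginary (Pólya, 1926). Hence $M$ has no zeros for $\rho>\nu$.

The function $\kappa$ is holomorphic and polynomially bounded on $\mathbb C\setminus[1,\infty)$, with continuous one-sided boundary values. Cauchy's formula gives

$$M(z)=\frac{\Gamma(z+1)}\pi\int_1^\infty\operatorname{Im}\kappa(t+i0)\,t^{-z-1}dt$$

at large integers, and Lemma B.2 extends this identity to a half-plane. There $|M(z)|\le C|\Gamma(z+1)|/\rho$, so $F=(M(z)/(z+1))^{1/2}$ satisfies $|F(z)|\le C|\Gamma(z+1)|^{1/2}/\rho$.

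By (5) with $\vartheta=\rho^{-1/2}$, Lemma C.3 applies to $F$ for both parities. Adding the two resulting functions and a polynomial gives a continuous, polynomially bounded $\varphi$ with $(n+1)a_n(\varphi)^2=c_n$ for all $n$. By (2), its NTK for $\sigma_w=1$ and $\sigma_b=0$ is $\kappa$. ∎

## D DEEP RELU KERNELS

### D.1 The ReLU dual activation in the complex plane

Let $D=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$, and let $\mathbb H$ be the open upper half-plane. On $D$, put $\theta(t)=\arccos(-t)$, so that $0<\operatorname{Re}\theta<\pi$. The function $g=2\,\widehat{\rm ReLU}$ satisfies

$$g(t)=\frac{\sin\theta+t\theta}\pi,\qquad g'(t)=\frac\theta\pi,\qquad g''(t)=\frac1{\pi\sqrt{1-t^2}}.$$

Write $G_j=g^{\circ j}$. We need three properties.

**(P1)** Since $\operatorname{Re}g'>0$, integration along segments shows that $g$ is injective on $\mathbb H\cup\{1\}$. Integration along vertical segments gives $g(S\cap\mathbb H)\subset\mathbb H$. Hence $g(S)\subset D$, and $G_2$ is holomorphic on $S$.

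**(P2)** With $\zeta=\sqrt{1+w}$, we have $\theta(w)=2\arcsin(\zeta/\sqrt2)$ and $g(-1)=0$. So $g(w)$ and $g'(w)$ are odd power series in $\zeta$ with nonnegative coefficients, convergent for $|1+w|<2$. On this disk, both branches satisfy $|g(w)|\le g(-1+|1+w|)<1$.

**(P3)** We have $g(t)=t+g(-t)$. By (P2), the functions $g$, $g'$ and $\sqrt{1-g}$ are therefore holomorphic functions of $\sqrt{1-t}$ near $t=1$.

**Lemma D.1 (Two preimages of $-1$).** *There are $t_1,t_2$ with*

$$g(t_1)=-1,\quad g(t_2)=t_1,\quad |t_1-(-2+2i)|<0.1,\quad|t_2-4.5i|<0.7.$$

*On the polygonal path $\Pi_2$ from $0$ through $4.5i$ to $t_2$, we have $|G_2+1|<2$.*

*Proof.* Put $p=-2+2i$. We use

$$\theta(p)=\arccos\tfrac{\sqrt{13}-\sqrt5}2+i\operatorname{arcosh}\tfrac{\sqrt{13}+\sqrt5}2,\qquad g(is)=\frac{\sqrt{1+s^2}-s\operatorname{arsinh}s}\pi+\frac{is}2.$$

These formulas give the following values, correct to three decimals.

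| $t$ | $g(t)$ | $\lvert g'(t)\rvert$ |
|---|---|---|
| $p$ | $-0.946+0.014i$ | $0.610$ |
| $3i$ | $-0.730+1.5i$ | |
| $3.8i$ | $-1.223+1.9i$ | |
| $4.5i$ | $-1.697+2.25i$ | $0.863$ |

In particular, $|g(p)+1|<0.057$ and $|g(4.5i)-p|<0.4$. Since $|g''(t)|\le1/(\pi\operatorname{Im}t)$, the error of the linear approximation on a disk with center $c$ and radius $R$ is at most $R^2/(2\pi(\operatorname{Im}c-R))$.

On $|t-p|=0.1$, the function $g+1$ differs from $g'(p)(t-p)$ by at most $0.058<0.1|g'(p)|$. Rouché's theorem gives $t_1$. On $|t-4.5i|=0.7$, the function $g-t_1$ differs from $g'(4.5i)(t-4.5i)$ by at most $0.4+0.1+0.021<0.7|g'(4.5i)|$. This gives $t_2$.

The function $\operatorname{Re}g(is)$ decreases for $s\ge0$. Hence

$$|g(is)+1|^2\le\begin{cases}(1+1/\pi)^2+1.5^2<4,&0\le s\le3,\\ 0.28^2+1.9^2<4,&3\le s\le3.8.\end{cases}$$

By (P2), $|G_2(is)|<1$ for $0\le s\le3.8$.

The rest of the path lies in the disk $|t-4.5i|\le0.7$. There $|g'|<1$, so $|g(t)-p|\le1.1$. It follows that

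$$|G_2(t)+1|\le0.057+0.62\cdot1.1+\frac{1.1^2}{2\pi\cdot0.9}<1.\qquad∎$$

We stop $\Pi_2$ when it first reaches $t_2$. Let $\Pi_1=g(\Pi_2)$, which runs from $1/\pi$ through $\mathbb H$ to $t_1$. Let $\Pi_0$ be the segment from $0$ to $t_0=-1$.

### D.2 Branch points of the deep kernel

For the rest of Appendix D, the deep network has $\sigma_b\sigma_i=0$. With $\chi=\sigma_w^2/2$, the recursion (1) becomes

$$\kappa_l^{\rm NNGP}=\alpha_lG_{l-1},\qquad\kappa_l^{\rm NTK}=\sigma_b^2+\alpha_lG_{l-1}+\chi\,g'(G_{l-2})\,\kappa_{l-1}^{\rm NTK}.\tag{8}$$

**Lemma D.2 (Branch points do not cancel).** *Let $j\in\{0,1,2\}$ and $j\le L-2$. Continue $K$ along $\Pi_j$, once around a small circle centered at $t_j$, and back. This changes the value of $K$ at the starting point.*

*Proof.* Put $w=G_j(t)$. Induction in (8) gives

$$K=P(g(w))+Q(g(w))\,g'(w)\,\kappa^{\rm NTK}_{j+1}(t).$$

Here $P,Q$ are power series with nonnegative coefficients that converge on the unit disk, and $P'(0)>0$. For the NNGP, $Q=0$.

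By (P1), $w$ and $\kappa_{j+1}^{\rm NTK}$ are holomorphic near $\Pi_j$, and the only zero of $w+1$ on $\Pi_j$ is a simple zero at $t_j$. By Lemma D.1, $|w+1|<2$ along the loop. Thus (P2) shows that the continuation exists and reverses the signs of $g(w)$ and $g'(w)$. It lowers the value of $K$ by

$$P(g(w))-P(-g(w))+\big[Q(g(w))+Q(-g(w))\big]g'(w)\,\kappa_{j+1}^{\rm NTK}(t).$$

The starting point lies in $[0,1)$. There $g(w)>0$, $g'(w)>0$ and $\kappa^{\rm NTK}_{j+1}\ge0$, so this expression is positive. ∎

### D.3 Branch points outside the strip

**Lemma D.3 (No square root).** *Let $\operatorname{Re}p<0<\operatorname{Im}p$ and $|p|>1$. Put $E=\{1,-1,p,\bar p\}$ and $\Omega=\mathbb C\setminus\bigcup_{\tau\in E}\tau[1,\infty)$. Let $f$ be holomorphic on $\Omega$, with real Taylor coefficients $c_n$. Assume that:*

1. *$(t+\eta)f(t)$ is polynomially bounded on $\Omega$ for some $\eta\ge0$;*
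2. *near each $\tau\in E$, $f$ is a holomorphic function of $\sqrt{1-t/\tau}$;*
3. *$f$ extends holomorphically neither to $1$ nor to $p$.*

*Then $f$ is not the dual activation of a tempered activation.*

*Proof.* Put $\lambda=\log(-\bar p)$, so that $\operatorname{Re}\lambda>0$ and $0<\operatorname{Im}\lambda<\pi/2$. Fix $R>\operatorname{Re}\lambda/\operatorname{Im}\lambda$. Choose a small $\delta>0$, and then a small $\varepsilon<\delta/R$ with $\operatorname{Im}\lambda+\varepsilon<\pi/2$.

**Step 1: Interpolation.** Let the contour $\mathcal C$ run from $\infty-i\varepsilon$ to $\delta-i\varepsilon$, then to $\delta$, and along the lower side of $[0,\delta]$ to $0$. It returns to $\infty+i\varepsilon$ along the mirror image. For large $\rho$, define

$$\mathcal L_\tau(z)=\frac1{2\pi i}\int_{\mathcal C}f(\tau e^\xi)e^{-z\xi}d\xi=O(e^{\varepsilon|y|}).$$

Expanding the circle in Cauchy's formula gives $c_n=\sum_\tau\tau^{-n}\mathcal L_\tau(n)$ for large $n$. Thus $c_n=I(n)$ for large $n\equiv r$, where

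$$I(z)=\mathcal L_1(z)+(-1)^r\big[\mathcal L_{-1}(z)+e^{-\lambda z}\mathcal L_{\bar p}(z)+e^{-\bar\lambda z}\mathcal L_p(z)\big].$$

We have $|I(z)|\le Ce^{(\operatorname{Im}\lambda+\varepsilon)|y|}$. If $f$ were the dual of a tempered activation, then (5) and Lemmas B.1 and B.2 would give $\Gamma(z+1)I(z)=F_r(z)^2$ on a half-plane. It therefore suffices to find, for one $r$, simple zeros of $I$ with arbitrarily large real part.

**Step 2: Asymptotics.** The jump $J_\tau(v)=f(\tau e^{v+i0})-f(\tau e^{v-i0})$ is a convergent power series in $\sqrt v$ on $[0,\delta]$. It vanishes identically exactly when $f$ is holomorphic at $\tau$. Moreover,

$$\mathcal L_\tau(z)=\frac1{2\pi i}\int_0^\delta J_\tau(v)e^{-zv}dv+O(e^{-\delta\rho+\varepsilon|y|}).$$

In the sector $|y|\le R\rho$, the error is exponentially small.

By assumption 3 and conjugation symmetry, $J_1\not\equiv0$ and $J_{\bar p}\not\equiv0$. Choose $r$ such that $J_1+(-1)^rJ_{-1}\not\equiv0$. Watson's lemma gives $A,B\ne0$ and real $\mu,\nu$ such that, uniformly in the sector,

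$$I(z)=Az^{-\mu}(1+o(1))+Bz^{-\nu}e^{-\lambda z}(1+o(1))+O(|e^{-\bar\lambda z}|).$$

**Step 3: Zeros.** For large integers $k$, put

$$z_k=\lambda^{-1}\big(2\pi ik+(\mu-\nu)\log(2\pi ik/\lambda)+\log(-B/A)\big).$$

These points tend to infinity in the direction $\operatorname{Im}\lambda+i\operatorname{Re}\lambda$. This direction lies inside the sector, and $e^{-\bar\lambda z_k}$ is exponentially small. Therefore

$$A^{-1}z_k^{\mu}\,I(z_k+\zeta)\to1-e^{-\lambda\zeta}$$

locally uniformly in $\zeta$. The limit has a simple zero at $\zeta=0$. By Hurwitz's theorem, $I$ has a simple zero near $z_k$ for every large $k$. ∎

### D.4 Proof of Theorem 7(a) and (b)

Suppose that $K$ has one of the two forms in (2), where $\psi,\beta,\eta$ belong to the two-layer network. If $\beta>0$, then $|u|<1$ for $t\in[-1,0]$, so $K$ is holomorphic near $\Pi_0$. This contradicts Lemma D.2. Hence $\beta=0$, $u=t$ and $\eta\ge0$.

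**Case $L\ge4$.** Suppose that $\psi$ is tempered or that $\mathbb E|\psi(10X)|<\infty$. By Lemma C.1, $K$ is holomorphic on a convex domain containing $\Pi_2$. This contradicts Lemma D.2 with $j=2$.

**Case $L=3$.** We check the assumptions of Lemma D.3 with $p=t_1$, first for $K$ and then for $\widehat\psi$.

*Continuation.* The domain $\Omega$ is star-shaped, and $g$ omits $\pm1$ on it by (P1). Hence $\tilde\theta=\theta\circ g$ continues from the origin to $\Omega$. So does $K$, which is a polynomial in $t,g,g',\tilde\theta$ and $\sin\tilde\theta$.

*Growth.* We have $|\tilde\theta'|=|g'|\,|1-g^2|^{-1/2}$. At $t=\pm\cosh b$ with $b>0$, the boundary values of $g$ have imaginary part of modulus $(b\cosh b-\sinh b)/\pi\neq0$. Thus, on the closure of $\mathbb H$, the function $1-g^2$ vanishes only at $1$ and $t_1$, and to first order at both.

At infinity, $|\theta|\ge\log|t|$ gives $g\sim tg'$ and $|g|\to\infty$. Consequently,

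$$|\tilde\theta'(t)|\le C\Big(1+\sum_{\tau\in E}|t-\tau|^{-1/2}\Big).$$

Radial integration gives $\tilde\theta=O(1+|t|)$. Since $\sin^2\tilde\theta=1-g^2$, the kernel $K$ is polynomially bounded on $\Omega$.

*Local form.* At $t_1$ and $\bar t_1$, assumption 2 follows from $\tilde\theta\in2\pi\mathbb Z\pm2\arcsin\sqrt{(1+g)/2}$. At $-1$, it follows from (P2) and $g(-1)=0$. At $1$, it follows from (P3).

*Singularities.* By Lemma D.2, $K$ is not holomorphic at $-1$. It continues along all paths in $\mathbb H\setminus\{t_1\}$, and a small circle around $t_1$ generates the fundamental group of this domain. If $K$ were holomorphic at $t_1$, it would be single-valued on this domain. This contradicts Lemma D.2 with $j=1$.

*Passing to $\widehat\psi$.* By (2), either $\widehat\psi$ is a multiple of $K$, or $(t+\eta)\widehat\psi$ is a primitive of a nonconstant affine function of $K$. In the second case, division by $t+\eta$ creates no pole in $\Omega$, because $-\eta$ lies in the open unit disk or on a cut. If $\eta=1$, it creates no pole in $\sqrt{1+t}$ either, because $\widehat\psi$ is bounded on $[-1,1]$.

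Hence $\widehat\psi$ satisfies assumptions 1 and 2, and it is singular at $-1$ and $t_1$. Its Taylor coefficients are nonnegative and its radius of convergence is one, so it is singular at $1$ by Pringsheim's theorem. By Lemma D.3, $\psi$ is not tempered. ∎

## E LIPSCHITZ ACTIVATIONS AND RANDOM BIASES

**Lemma E.1 (Power laws force alternating signs).** *Let $\psi$ be tempered, with $a_n(\psi)^2\sim An^{-q}$ along $n\equiv r$ for some $A>0$. Then $(-1)^{(n-r)/2}a_n(\psi)$ has constant sign for all large $n\equiv r$.*

*Proof.* Let $f(z)=F_r(z)/\Gamma(z+1)^{1/2}$, with $F_r$ from Lemma B.1. We have

$$\frac{\Gamma(\rho+1)^2}{|\Gamma(z+1)|^2}=\prod_{k\ge1}\Big(1+\frac{y^2}{(\rho+k)^2}\Big)\le e^{y^2/\rho}.$$

So $|f|\le Cs^N$ on the disk $|z-s|\le\sqrt s$, for large real $s$. Cauchy's estimates give $f^{(j)}(s)=O(s^{N-j/2})$. For a sufficiently large fixed $j$, the $j$-th difference with step two therefore satisfies $\Delta^jf(n)=o(n^{-q/2})$.

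Write $f(n)=\sqrt A\,n^{-q/2}(\epsilon_n+o(1))$ with $\epsilon_n=\pm1$. Then $\Delta^j\epsilon_n\to0$. These differences are integers, so they eventually vanish. Thus $\epsilon_n$ is eventually a bounded polynomial in $n$, hence constant. ∎

**Proof of Theorem 7(c).**

**Step 1: Singularities of $K$.** We use $v=\kappa_1^{\rm NNGP}/\alpha_1$ as the variable of the deep network. With $H_l=\kappa_l^{\rm NNGP}/\alpha_l$ and $\chi=\sigma_w^2/2$, we have $H_1=v$, $\kappa_1^{\rm NTK}=\alpha_1v$, and

$$\kappa_l^{\rm NNGP}=\sigma_b^2+\chi\alpha_{l-1}g(H_{l-1}),\qquad\kappa_l^{\rm NTK}=\kappa_l^{\rm NNGP}+\chi g'(H_{l-1})\kappa_{l-1}^{\rm NTK}.$$

Since $g(0),g'(0)>0$, we have $|H_l(v)|<1$ whenever $l\ge2$, $|v|\le1$ and $v\ne1$. Hence $K$ is holomorphic near every point of the closed unit disk except $\pm1$. By (P2), (P3) and induction, it is a holomorphic function of $\sqrt{1\mp v}$ near $\pm1$.

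Its first non-integer power at $\pm1$ is $b_\pm(1\mp v)^\nu$, with $\nu=3/2$ for the NNGP and $\nu=1/2$ for the NTK. For two layers, $|b_+|=|b_-|>0$. Each further layer multiplies $b_-$ by $\chi g'(H_{l-1}(-1))\in(0,\chi)$. It multiplies $b_+$ by $\chi$ and adds a term of the same sign. Thus $0<|b_-|<|b_+|$ for $L\ge3$.

**Step 2: Hermite coefficients.** Suppose that $K$ has the corresponding form in (2), where now $\eta=0$. The variables are related by $1-v=\lambda(1-u)$ for some $\lambda>0$. If $\lambda>1$, the singularity $v=-1$ lies in $|u|<1$, which is impossible. If $\lambda<1$, the only singularity on $|u|=1$ is $u=1$. So for every $\lambda\le1$, the coefficients $\tilde b_\pm$ of $(1\mp u)^\nu$ satisfy $|\tilde b_-|<|\tilde b_+|$.

For functions with the analytic structure found in Step 1, singularity analysis (Flajolet and Sedgewick, 2009, Theorem VI.5) gives

$$[u^n]K=\big(\tilde b_++(-1)^n\tilde b_-+o(1)\big)\frac{n^{-\nu-1}}{\Gamma(-\nu)}.$$

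By (2), this is a fixed multiple of $a_n(\psi)^2$ for the NNGP, and of $(n+1)a_n(\psi)^2$ for the NTK. In both cases, $a_n(\psi)^2\sim An^{-5/2}$ along odd $n$, with $A>0$.

**Step 3: Contradiction.** If $\psi$ is Lipschitz, it is tempered. By Lemma E.1, for some $B\ne0$,

$$a_{2k}(\psi')=\sqrt{2k+1}\,a_{2k+1}(\psi)\sim B(-1)^kk^{-3/4}.$$

Also $h_{2k}(0)\sim(-1)^k(\pi k)^{-1/4}$. For $0<s<1$, Mehler's formula gives

$$\mathbb E\,\psi'\big(\sqrt{1-s^2}\,X\big)=\sum_{k\ge0}a_{2k}(\psi')h_{2k}(0)s^{2k}.$$

The coefficients on the right are asymptotic to a nonzero multiple of $1/k$, so the sum is unbounded as $s\uparrow1$. The left side is bounded by the Lipschitz constant of $\psi$, a contradiction. ∎
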